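\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Etrue}{E^{\mathrm{true}}}

\begin{document}

\title[A Short Proof for Activity Space Estimation]{A Short Proof of the Error Bound for Human Activity Space Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The share of the day that a person spends in a building or on a road can be estimated from GPS records by weighting each record by the time it represents. Wu, Chen and Dobra bounded the error of this estimator in terms of misclassified records, sampling gaps that contain a boundary crossing, and variation between days. We give a short, self-contained proof of their theorem. We compare the estimated and true locations at a single instant, integrate over the day, and use the fact that a variable with values in $[0,1]$ has variance at most $1/4$. The resulting bound has explicit constants, holds for every sample size, and allows arbitrary dependence among the GPS errors of a day.

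\medskip
\noindent\textsc{Keywords:} activity space, GPS data, irregular sampling, occupation time.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article studies how accurately GPS records reveal where a person spends the day. The places and routes of everyday life make up the person's activity space \citep{golledge}, and time geography describes a day as a succession of stays and trips within it \citep{hagerstrand}. Since devices record at irregular times, the number of records at a place can be a poor measure of the time spent there.

Time weights address this difficulty. \citet{dong} used them to estimate the time spent in grid cells and proved consistency under dense sampling. \citet{wu25} modeled the records as noisy observations of independent daily trajectories and analyzed a time-weighted kernel density estimator. \citet{wu26a} then turned to the polygons and road segments of a map, which they call entities. Their main result, Theorem~3.1, bounds the error in the estimated mean share of time spent in each entity.

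The original proof \citep[Appendix~C]{wu26a} splits the error into four parts. The variance and the bias caused by GPS noise are computed record by record, each with separate cases for true locations inside and outside the entity. The discretization error takes the most work. The noise-free weighted sum is reindexed and enclosed between two sums over gaps, with corrections at both ends of the day, and the true occupation time is then enclosed between the same sums, one visit at a time. A further variance calculation handles the differences between days. A later article \citep{wu26b} gives a finite-sample form of the bound. As outlined at the start of its Appendix~D, the proof there again bounds these four parts separately. We know of no other proof.

In this paper, we obtain the theorem from one pointwise observation. The estimator guesses the entity occupied at time $t$ from the record nearest in time. This guess can be wrong about a given entity only if that record is misclassified, or if $t$ lies between two records whose true locations are on opposite sides of the entity's boundary. Integrating over $t$ replaces both enclosures, the end corrections and the bias calculation. What remains are two averages of independent daily quantities in $[0,1]$, so the variances of individual records are not needed either.

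The ingredients are familiar, and our contribution is the way they shorten the proof. The description of the weights by midpoints appears in \citet[Section~3.1]{wu25}. Reading such a weighted sum as the integral of a nearest-neighbor interpolant is standard in numerical integration \citep[e.g.,][]{guo}. Bounding a difference of two time shares by the time of disagreement is the usual coupling inequality \citep{lindvall}. Charging the discretization error to the gaps that contain a jump is done in the original proof, and earlier for Markov jump processes by \citet[Section~3.1]{altmeyer}. No result from these works is used in our proof.

Section~\ref{sec:framework} sets out the model and states the theorem, followed by its consequence for evenly spaced records. Section~\ref{sec:conclusion} discusses the scope of the argument. The complete proof is in Appendix~\ref{app:proof}.

\section{The modeling framework}\label{sec:framework}

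We work in the setting of \citet{wu26a}. One person is followed for $n$ days, each rescaled to $[0,1]$. Day $i$ provides $m_i\ge2$ locations $X_{i,j}\in\mathbb{R}^2$ at nonrandom timestamps $0\le t_{i,1}<\dots<t_{i,m_i}\le1$, which may depend on $n$. The map is a fixed finite collection $\mathcal{E}$ of entities.

\subsection{Latent trajectories and time shares}

The true paths $S_1,\dots,S_n$ are independent and identically distributed continuous maps from $[0,1]$ into the union of the entities. The share of day $i$ spent in $e\in\mathcal{E}$, and the mean share that we wish to estimate, are
\[
T_{e,i}=\int_0^1\one\{S_i(t)\in e\}\,dt,
\qquad
T_e=\Ex(T_{e,i}).
\]
The records are $X_{i,j}=S_i(t_{i,j})+\varepsilon_{i,j}$. In the original model, the errors are independent given the paths, and each is Gaussian with a variance determined by the entity occupied. We keep only one consequence of that model: \emph{the days $(S_i,\varepsilon_{i,1},\dots,\varepsilon_{i,m_i})$, $i=1,\dots,n$, are independent.}

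\subsection{Estimation of the time shares}

Let $E_{i,j}$ be the entity nearest to $X_{i,j}$, with a fixed rule for ties. Let $\Etrue_{i,j}$ be the entity that contains $S_i(t_{i,j})$. As in the original paper, this notation presupposes that there is only one such entity. This is automatic if points shared by several entities are allotted to one of them, as in \citet{wu26b}. The estimator is
\begin{equation}\label{eq:estimator}
\widehat T_e=\frac1n\sum_{i=1}^n\sum_{j=1}^{m_i}W_{i,j}\one\{E_{i,j}=e\},
\end{equation}
where $W_{i,j}=(t_{i,j+1}-t_{i,j-1})/2$ for $1<j<m_i$, and
\[
W_{i,1}=\frac{t_{i,1}+t_{i,2}}2,
\qquad
W_{i,m_i}=1-\frac{t_{i,m_i-1}+t_{i,m_i}}2.
\]
In all three cases, $W_{i,j}$ is the length of the set of times in $[0,1]$ whose nearest timestamp on day $i$ is $t_{i,j}$. In particular, $\sum_jW_{i,j}=1$.

The \emph{crossing gaps} of $e$ are the intervals $(t_{i,j-1},t_{i,j})$ indexed by
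\[
\mathcal{I}_e=\bigl\{(i,j):2\le j\le m_i,\
\one\{\Etrue_{i,j-1}=e\}\ne\one\{\Etrue_{i,j}=e\}\bigr\}.
\]
The original proof also allows the intervals before the first record and after the last one to count as crossing gaps. Doing so would only enlarge the bound below.

A \emph{visit} to $e$ is a maximal subinterval of $[0,1]$ on which $S_i$ stays in $e$. It may reach either end of the day. As in the original paper, each day consists of finitely many visits. We write $V_e$ for the number of visits to $e$ over all $n$ days. The hypotheses of the original theorem are the following.

\begin{assumption}\label{ass:visits}\leavevmode
\begin{enumerate}
\item \textbf{Detectability.} Each visit of positive length, to any entity, contains a timestamp of its day.
\item \textbf{Finite crossing rate.} $\sum_{e\in\mathcal{E}}V_e=O(n)$.
\end{enumerate}
\end{assumption}

\citet{wu26a} write the misclassification probability without conditioning, but calculate with the true locations held fixed. We cover both readings. Throughout, one may take either
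\[
\pi_{i,j}=\Pr\{E_{i,j}\ne\Etrue_{i,j}\}
\qquad\text{or}\qquad
\pi_{i,j}=\Pr\{E_{i,j}\ne\Etrue_{i,j}\mid S_i\},
\]
with the same choice for all records. Put
\[
\bar\pi_W=\frac1n\sum_{i,j}W_{i,j}\pi_{i,j},
\qquad
G_e=\frac1n\sum_{(i,j)\in\mathcal{I}_e}(t_{i,j}-t_{i,j-1}).
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:visits}(1), for every $n$ and every $e\in\mathcal{E}$,
\begin{equation}\label{eq:finite}
|\widehat T_e-T_e|\le\bar\pi_W+G_e+R_e,
\end{equation}
where the random variable $R_e\ge0$ satisfies $\Ex(R_e^2)\le1/n$. In particular, as $n\to\infty$,
\begin{equation}\label{eq:rate}
\begin{split}
|\widehat T_e-T_e|={}&O_p\Biggl(\frac1n\sqrt{\sum_{i,j}W_{i,j}^2\pi_{i,j}}\Biggr)
+O\Biggl(\frac1n\sum_{i,j}W_{i,j}\pi_{i,j}\Biggr)\\
&+O\Biggl(\frac1n\sum_{(i,j)\in\mathcal{I}_e}(t_{i,j}-t_{i,j-1})\Biggr)
+O_p\bigl(n^{-1/2}\bigr).
\end{split}
\end{equation}
\end{theorem}

Eq.~\eqref{eq:rate} is the conclusion of Theorem~3.1 of \citet{wu26a}. It is obtained here without Assumption~\ref{ass:visits}(2) and without the condition $\max_{i,j}W_{i,j}\to0$.

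The three terms in Eq.~\eqref{eq:finite} are the expected daily weight of misclassified records, the average daily length of the crossing gaps, and a fluctuation from observing only $n$ days. The first term of Eq.~\eqref{eq:rate} needs no counterpart. Since $\sum_jW_{i,j}^2\pi_{i,j}\le1$, its order never exceeds that of the last term. This can also be read from the inequality that follows the original theorem, and it is the reason we can work with whole days. Remark~\ref{rem:first} shows that the proof still yields the four terms individually under the original error model.

\citet[Section~3.1]{wu26b} note that correlated GPS errors would add covariance terms to their analysis. Theorem~\ref{thm:main} shows that dependence within a day, however strong, leaves the rate \eqref{eq:rate} unchanged.

Now suppose that $m_i=m$ and $t_{i,j}=j/(m+1)$. Then $W_{i,j}\le3/(2m)$. Every crossing gap ends at the first timestamp of a visit to $e$ or begins at the last one, so $G_e\le2V_e/(nm)$. Substituting these bounds in Eq.~\eqref{eq:finite} gives the next statement, which contains Corollary~3.1 of \citet{wu26a}.

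\begin{corollary}\label{cor:even}
If Assumption~\ref{ass:visits} holds and every day has the timestamps $t_{i,j}=j/(m+1)$, $j=1,\dots,m$, then
\[
|\widehat T_e-T_e|
=O\Biggl(\frac1{nm}\sum_{i,j}\pi_{i,j}\Biggr)+O\Bigl(\frac1m\Bigr)+O_p\bigl(n^{-1/2}\bigr).
\]
\end{corollary}

\section{Conclusion and future research directions}\label{sec:conclusion}

This article reduces the error bound for polygon-network activity spaces to one inequality between indicators. The argument never uses the fact that $E_{i,j}$ is the nearest entity. It therefore applies to any fixed rule that labels the records of a day from that day's data, with $\pi_{i,j}$ the error probability of the rule. The neighbor-based correction of \citet[Appendix~A.3]{wu26a} is one example.

Two questions lie beyond this argument. When the entities are selected from the same GPS records, the labels of different days are no longer independent, and the fluctuation term needs a different treatment. Also, $\bar\pi_W$ charges every misclassification in full, although errors into and out of an entity partly cancel. Quantifying this cancellation would require the geometry of the map.

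\newpage
\begin{center}
{\large\bfseries SUPPLEMENTARY MATERIAL}
\end{center}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
\textbf{One day.} Fix a day $i$. Let $t_{i,j(t)}$ be its timestamp nearest to $t$ (the earlier one in a tie), and let $C_i$ be the union of its crossing gaps for $e$. We claim that
\begin{equation}\label{eq:pointwise}
\bigl|\one\{E_{i,j(t)}=e\}-\one\{S_i(t)\in e\}\bigr|
\le\one\{E_{i,j(t)}\ne\Etrue_{i,j(t)}\}+\one\{t\in C_i\}
\end{equation}
for all $t\in[0,1]$ other than the finitely many timestamps and visits of length zero.

It suffices to treat the case where the right side is zero. Call the last timestamp before $t$ and the first one after $t$, when they exist, the neighbors of $t$. Take a visit containing $t$, to $e$ if $S_i(t)\in e$ and to another entity otherwise. By detectability this interval contains a timestamp, so it contains a neighbor $t_{i,k}$ of $t$. Hence
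\[
\one\{S_i(t)\in e\}=\one\{\Etrue_{i,k}=e\}=\one\{\Etrue_{i,j(t)}=e\}=\one\{E_{i,j(t)}=e\}.
\]
The second equality holds because $t_{i,j(t)}$ is also a neighbor of $t$ and $t\notin C_i$. The third holds because record $j(t)$ is correctly classified. This proves the claim.

\textbf{Averaging over days.} Let $M_i=\sum_jW_{i,j}\one\{E_{i,j}\ne\Etrue_{i,j}\}$. The set $\{t:j(t)=j\}$ has length $W_{i,j}$. Integrating Eq.~\eqref{eq:pointwise} over $t$ and averaging over $i$ therefore gives
\[
\Bigl|\widehat T_e-\frac1n\sum_iT_{e,i}\Bigr|\le\frac1n\sum_iM_i+G_e.
\]
Thus Eq.~\eqref{eq:finite} holds with $R_e=|\Delta|+|\Delta_e|$, where
\[
\Delta=\frac1n\sum_i\Bigl(M_i-\sum_jW_{i,j}\pi_{i,j}\Bigr),
\qquad
\Delta_e=\frac1n\sum_i(T_{e,i}-T_e).
\]
In both averages, the $i$th summand is a variable $Y\in[0,1]$ determined by day $i$, minus its mean or its conditional mean given $S_i$. The summands of each average are therefore independent and centered, with variance at most $\operatorname{Var}(Y)\le1/4$. It follows that
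\[
\Ex(R_e^2)\le2\Ex(\Delta^2)+2\Ex(\Delta_e^2)\le\frac1n.
\]
Chebyshev's inequality gives $R_e=O_p(n^{-1/2})$, and Eq.~\eqref{eq:rate} follows.
\end{proof}

\begin{remark}\label{rem:first}
Suppose that the errors are independent given the paths, as in the original model, and take the conditional reading of $\pi_{i,j}$. Given the paths, the misclassification indicators are then independent Bernoulli variables, so
\[
\Ex(\Delta^2\mid S_1,\dots,S_n)=\frac1{n^2}\sum_{i,j}W_{i,j}^2\pi_{i,j}(1-\pi_{i,j}).
\]
By the conditional Chebyshev inequality, $|\Delta|$ is of the order given by the first term of Eq.~\eqref{eq:rate}. The quantities $|\Delta|$, $\bar\pi_W$, $G_e$ and $|\Delta_e|$ then match its four terms one by one.
\end{remark}

\end{document}
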